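\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bPi}{\bm{\Pi}}
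\newcommand{\one}{\bm{1}}

\title{Minimax-Optimal Online RAG from Success--Failure Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-augmented generation (RAG) systems select a tool by matching a query against $I$ tool embeddings, which can be trained during deployment from the success or failure of each call. The cross-entropy regret bound of Pan, Li and Wang (2025) for this task grows with the inverse of the probability assigned to the correct tool. We remove this dependence. Our algorithm adds a log-barrier correction to the softmax and updates one embedding per query. Its expected regret satisfies an exact identity. For $T$ queries of norm at most one, in any dimension, the identity gives regret at most $B(I-1)\sqrt{T/I}$ against any embeddings within Frobenius distance $B$ of the initialization. Checking $K<I$ candidates per query divides this bound by $\sqrt K$. For large horizon and dimension, we prove that these bounds are minimax optimal against adaptive environments, including the leading constant, for every $I$ and $K$. For fixed sequences they are optimal within a factor of $2.2$. The original algorithm, in contrast, can suffer nearly linear regret at every constant learning rate.
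\end{abstract}

\section{Introduction}

A language model that uses external tools must first find the right one. Retrieval-augmented generation (RAG) \citep{lewis} does so by comparing an embedding of the query with embeddings of the tools. \citet{pan} proposed to repair inaccurate tool embeddings while the system is running. Their method, Online-Optimized RAG (ORAG), samples a tool from a softmax distribution, observes whether the call succeeded, and takes an importance-weighted gradient step. Their main theorem bounds its expected cross-entropy regret by
\begin{equation}\label{eq:old}
\frac{\|\bT_1-\bT^*\|_F^2}{2\eta}
+\frac{\eta}{2}\,\E\sum_{t=1}^T\Big(\frac1{p_{t,i_t^*}}-2p_{t,i_t^*}+1\Big)\|\bq_t\|^2 .
\end{equation}
Here $\bT_1$ and $\bT^*$ are the initial and the best embeddings, $\eta$ is the learning rate, $\bq_t$ is the query, and $p_{t,i_t^*}$ is the probability that the algorithm gives to the correct tool.

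This bound is weakest when the embeddings most need repair. It yields a $\sqrt T$ rate under the assumption that $p_{t,i_t^*}$ stays above a constant along the algorithm's own trajectory, and softmax probabilities can be exponentially small in the norm of the embeddings. The usual remedy is to explore uniformly with probability $\gamma$. With $I$ tools and $\|\bT_1-\bT^*\|_F\le B$, the usual analysis then gives $B^2/\eta+\eta IT/\gamma+\gamma T$ up to constants, which is a $T^{2/3}$ rate. The $\sqrt T$ guarantees that we know of in the bandit classification literature either depend on the embedding dimension or control only the number of mistakes. Appendix~\ref{app:related} reviews them.

We propose \emph{Barrier-Corrected RAG}, which slightly raises the scores of unlikely tools before sampling. When the correct tool is unlikely, the gradient estimate has a large variance, but the raised score also lowers the cross-entropy loss. A suitable correction makes these two effects cancel exactly, whichever tool is correct. The paper makes four contributions:
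\begin{itemize}
\item \textbf{Regret without a probability assumption.} Theorem~\ref{thm:main} replaces the coefficient $1/p-2p+1$ in \eqref{eq:old} by the constant $(I-1)^2/I$. It holds for every learning rate and initialization, and the queries may depend on earlier retrievals.
\item \textbf{Guarantees for variants of RAG.} With $K$ checked candidates the constant becomes $(I-1)^2/(IK)$. Changing tool inventories are also covered (Theorem~\ref{thm:variants}).
\item \textbf{The exact minimax constant.} In high dimension no algorithm has a smaller constant, for any $I$ and $K$, even if it may explore for free (Theorem~\ref{thm:lower}).
\item \textbf{A separation from ORAG.} The improvement cannot come from a better analysis of ORAG. Its regret can be $\Omega(T/\log T)$ on instances where ours is $O(\sqrt T\log T)$ (Proposition~\ref{prop:orag}).
\end{itemize}

\section{Problem Setup}

\subsection{Retrieval model}

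We use the model of \citet{pan}. There are $I\ge2$ items, whose embeddings $\bm\theta_1,\dots,\bm\theta_I$ are the rows of $\bT\in\R^{I\times d}$. A query $\bq\in\R^d$ has one correct item, and $\bT$ assigns item $i$ the probability
\[
p_i(\bq,\bT)=\frac{\exp(\bq^\top\bm\theta_i)}{\sum_{j}\exp(\bq^\top\bm\theta_j)}.
\]
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\be_i$ is a standard basis vector. We write
\[
\bP=\Id-\tfrac1I\one\one^\top,\qquad \rho=\|\bP\be_i\|^2=1-\frac1I,\qquad \kappa=\rho(I-1)=\frac{(I-1)^2}{I}.
\]
Applying the projection $\bP$ to a score vector does not change its softmax.

\subsection{Online protocol and regret}

In round $t=1,\dots,T$, the environment chooses a query $\bq_t$ and a hidden correct item $i_t^*$. The policy sees $\bq_t$, forms a distribution $\bpi_t$, retrieves $i_t\sim\bpi_t$, and observes only $r_t=\ind\{i_t=i_t^*\}$. Its regret against embeddings $\bU\in\R^{I\times d}$ is
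\[
\Reg(\bU)=\sum_{t=1}^T\log\frac1{\pi_{t,i_t^*}}-\sum_{t=1}^T\log\frac1{p_{i_t^*}(\bq_t,\bU)}.
\]
ORAG, without its optional projection step, is the policy with $\bpi_t=\bm p(\bq_t,\bT_t)$ and
\begin{equation}\label{eq:orag}
\bT_{t+1}=\bT_t-\eta\Big(\bpi_t-\frac{r_t}{\pi_{t,i_t}}\be_{i_t}\Big)\bq_t^\top .
\end{equation}

Two features of the protocol matter below. First, as for ORAG, the loss is charged to the distribution actually used for retrieval, so all exploration is paid for. We do not require this distribution to be the plain softmax of a matrix chosen before the query arrives. In the terminology of \citet{foster18}, policies may be improper. Second, an \emph{environment} may choose $(\bq_t,i_t^*)$ as any function of the earlier retrievals. Upper bounds extend to randomized environments by conditioning on their randomness. A \emph{fixed sequence} is an environment that ignores the retrievals. For a fixed sequence we may take $\bU$ to be a minimizer $\bT^*$ of the total loss, and $\Reg(\bT^*)$ is then the regret bounded in \eqref{eq:old}.

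\section{Barrier-Corrected RAG: Algorithm and Variants}

Algorithm~\ref{alg:main} has a learning rate $\eta$ and a correction weight $\beta$. The main choice is $\beta=1$. With $\beta=0$ it is the single-embedding variant of ORAG described in Appendix~B.2 of \citet{pan}.

\begin{algorithm}[ht]
\caption{Barrier-Corrected RAG}\label{alg:main}
\begin{algorithmic}[1]
\Require $\bT_1\in\R^{I\times d}$, $\eta>0$, $\beta\ge0$
\For{$t=1,2,\dots$}
\State Receive $\bq_t$ and set $\lambda_t=\eta\rho\|\bq_t\|^2/2$.
\State Find the positive probability vector $\bpi_t$ that satisfies
\begin{equation}\label{eq:pi}
\pi_{t,i}\ \propto\ \exp\big(\bq_t^\top\bm\theta_{t,i}+b_{t,i}\big),\qquad b_{t,i}=\frac{\beta\lambda_t}{\pi_{t,i}}.
\end{equation}
\State Retrieve $i_t\sim\bpi_t$ and observe $r_t$.
\State Set $\bg_t=(1-r_t/\pi_{t,i_t})\,\be_{i_t}$ and $\bT_{t+1}=\bT_t-\eta\,\bg_t\bq_t^\top$.
\EndFor
\end{algorithmic}
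\end{algorithm}

Equation \eqref{eq:pi} has exactly one solution. Indeed, $x\mapsto\log x-\beta\lambda_t/x$ is an increasing bijection from $(0,\infty)$ to $\R$. For each $\nu\in\R$, let $x_i(\nu)$ be the point that it maps to $\bq_t^\top\bm\theta_{t,i}-\nu$. The sum $\sum_ix_i(\nu)$ decreases continuously and strictly from $\infty$ to $0$, so it equals one at a unique $\nu$.

Let $\bv_t=\bpi_t-\be_{i_t^*}$, the gradient of the loss with respect to the corrected scores. Let $\E_t$ denote expectation over the retrieval in round $t$, given the past. The next lemma explains the form of the correction.

\begin{lemma}\label{lem:cancel}
In every round, $\E_t[\bg_t]=\bv_t$, and
\[
\frac\eta2\|\bq_t\|^2\,\E_t\|\bP\bg_t\|^2=\lambda_t\Big(\frac1{\pi_{t,i_t^*}}-1\Big),
\qquad
\langle\bv_t,\bb_t\rangle=\beta\lambda_t\Big(I-\frac1{\pi_{t,i_t^*}}\Big).
\]
\end{lemma}

The first quantity is what gradient descent pays for its noisy step. The second is what the algorithm pays for shifting the scores, and it is negative when the correct item has probability below $1/I$. For $\beta=1$ they add up to $\lambda_t(I-1)$, regardless of the correct item. Two practical comments follow.

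\textbf{Interpretation.} The vector $\bpi_t$ maximizes $\langle\bpi,\bT_t\bq_t\rangle-\sum_i\pi_i\log\pi_i+\beta\lambda_t\sum_i\log\pi_i$ over the simplex. The last term is the log barrier. It changes the probabilities but preserves the ranking of the items.

\textbf{Computation.} Beyond computing the scores, a round needs a one-dimensional search for $\nu$ and an $O(d)$ update of one embedding. Appendix~\ref{app:closed} gives a closed-form version that takes $O(Id)$ operations per round and has the same leading constant.

\subsection{Variants of the retrieval problem}\label{sec:variants}

\citet{pan} describe three extensions of their model without giving regret bounds for them. Our analysis covers the following versions.

\textbf{$K$ candidates.} Let $1\le K\le I-1$. The policy retrieves a set $S_t$ of $K$ distinct items that contains its draw $i_t\sim\bpi_t$, and observes $\ind\{i=i_t^*\}$ for all $i\in S_t$. This feedback is available when a reranker picks the correct item whenever it is a candidate. The loss is unchanged, and $K=I-1$ is full information. For $K=1$ we use Algorithm~\ref{alg:main} with $\beta=1$. For $K\ge2$ we use Algorithm~\ref{alg:K} in Appendix~\ref{app:K}.

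\textbf{Time-varying database.} Only a revealed set $\mathcal I_t$ of items, which contains $i_t^*$, is available in round $t$. The distributions of the policy and of the comparator are both normalized over $\mathcal I_t$. We run Algorithm~\ref{alg:main} on these items with $\beta=1$ and $\lambda_t=\eta\|\bq_t\|^2/2$.

\textbf{Multi-hop retrieval.} When each hop has one correct item and its own feedback, each hop counts as a round. Later sub-queries may depend on the tools retrieved earlier, which our definition of an environment allows.

\section{Theoretical Analysis}

Our main result computes the expected regret of Algorithm~\ref{alg:main} exactly. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
For every environment, all $\bT_1,\bU\in\R^{I\times d}$, and all $\eta>0$ and $\beta\ge0$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E[\Reg(\bU)]={}&\frac{\|\bP(\bT_1-\bU)\|_F^2-\E\|\bP(\bT_{T+1}-\bU)\|_F^2}{2\eta}
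-\E\sum_{t=1}^T\KL\big(\bpi_t\,\|\,\bm p(\bq_t,\bU)\big)\\
&+\frac{\eta\rho}2\,\E\sum_{t=1}^T\Big[\beta(I-1)+(1-\beta)\Big(\frac1{\pi_{t,i_t^*}}-1\Big)\Big]\|\bq_t\|^2 .
\end{align*}
In particular, for $\beta=1$,
\begin{equation}\label{eq:main}
\E[\Reg(\bU)]\le\frac{\|\bT_1-\bU\|_F^2}{2\eta}+\frac\eta2\cdot\frac{(I-1)^2}{I}\,\E\sum_{t=1}^T\|\bq_t\|^2 .
\end{equation}
\end{theorem}

The initialization enters as it does in \eqref{eq:old}. The gain is in the second term, whose coefficient in \eqref{eq:old} factors as $(1+2p)(1/p-1)$. For $\beta=0$, Theorem~\ref{thm:main} lowers it to $\rho(1/p-1)$. For $\beta=1$, the probability disappears. A floor $p$ on the probabilities of all items cannot exceed $1/I$, and $\kappa<(1+2p)(1/p-1)$ for every $p\le1/I$. Thus \eqref{eq:main} is smaller than what \eqref{eq:old} gives under any such floor. Tuning $\eta$ yields the following rates.

\begin{corollary}\label{cor:rate}
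Suppose that $\|\bq_t\|\le1$ for all $t$. Let $B>0$, $\mathcal B=\{\bU:\|\bU-\bT_1\|_F\le B\}$ and $\eta=B/\sqrt{\kappa T}$. In every environment, Algorithm~\ref{alg:main} satisfies
\[
\max_{\bU\in\mathcal B}\E[\Reg(\bU)]\le B\sqrt{\kappa T}\quad\text{if }\beta=1,
\qquad
\E\Big[\max_{\bU\in\mathcal B}\Reg(\bU)\Big]\le2B\sqrt{\kappa T}\quad\text{if }\beta=2.
\]
\end{corollary}

For a fixed sequence the two notions of regret coincide. The second bound covers comparators that are chosen after an adaptive interaction. Since $1-x\le\log(1/x)$, the first bound also implies that the expected number of failed calls is at most the expected cross-entropy loss of $\bU$ plus $B\sqrt{\kappa T}$. The same cancellation applies to the variants in Section~\ref{sec:variants}.

\begin{theorem}\label{thm:variants}
For every environment and all $\bT_1$, $\bU$ and $\eta>0$, the policies of Section~\ref{sec:variants} satisfy
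\[
\E[\Reg(\bU)]\le\frac{\|\bT_1-\bU\|_F^2}{2\eta}+\frac\eta2\,\E\sum_{t=1}^T\kappa_t\|\bq_t\|^2,
\]
where $\kappa_t=\kappa/K$ with $K$ candidates, and $\kappa_t=|\mathcal I_t|-1$ with a time-varying database.
\end{theorem}

With $K$ candidates, $\|\bq_t\|\le1$ and $\eta=B\sqrt{K/(\kappa T)}$, the expected regret against each $\bU\in\mathcal B$ is therefore at most
\[
R=B(I-1)\sqrt{\frac{T}{IK}} .
\]
The next theorem shows that this value is optimal.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $1\le K\le I-1$, $B>0$ and $\bT_1=\bm0$, and suppose that
\[
KT\ge C\max\{I^2,IB^2\},\qquad d\ge C\max\{1,D\},\qquad\text{where } D=\frac{B\sqrt{KT}}{(I-1)\sqrt I}.
\]
Consider any policy with $K$ candidates, even one that chooses $S_t$ without regard to $\bpi_t$.
\begin{enumerate}
\item[(i)] There are an environment with $\|\bq_t\|\le1$ and a matrix $\bU\in\mathcal B$ such that $\E[\Reg(\bU)]\ge(1-\varepsilon)R$.
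\item[(ii)] If also $D\ge C$, there are a fixed sequence with $\|\bq_t\|\le1$ and a matrix $\bU\in\mathcal B$ such that $\E[\Reg(\bU)]\ge0.46\,R$.
\end{enumerate}
\end{theorem}

In this regime the minimax value of $\max_{\bU\in\mathcal B}\E[\Reg(\bU)]$ is thus $(1+o(1))R$, uniformly in $I$ and $K$. Because the lower bound allows free exploration, having to retrieve from $\bpi_t$ costs nothing to leading order.

For part (i), the environment tilts the correct item towards the part of a hidden score vector that the policy has not yet learned. The correct item then looks exactly uniform to the policy, while a comparator that knows the scores gains in every round. The van Trees inequality limits how fast this advantage can shrink. The construction is modeled on the informed trader of \citet{kyle}.

Finally, ORAG itself has no guarantee of the form of Corollary~\ref{cor:rate}.

\begin{proposition}\label{prop:orag}
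There is $c>0$ such that the following holds for all large $T$ and every $\eta>0$. With $I=2$, $d=1$ and $\bq_t=1$, there are a fixed sequence, an initialization with $\|\bT_1\|_F\le\log T$, and a minimizer $\bT^*$ of the total loss with $\|\bT_1-\bT^*\|_F\le\log T$, for which ORAG \eqref{eq:orag} has $\E[\Reg(\bT^*)]\ge cT/\log T$.
\end{proposition}

On all of these instances, Corollary~\ref{cor:rate} with $B=\log T$ bounds the regret of Algorithm~\ref{alg:main} by $\sqrt{T/2}\,\log T$.

\section{Conclusion}

A log-barrier correction removes the inverse probability from the regret of online embedding updates, and the resulting bound has the minimax leading constant in high dimension. Some questions remain. For fixed sequences we have only located the constant between $0.46$ and $1$. Our guarantees hold in expectation, and the optimal tuning uses $B$ and $T$. The results are theoretical, and we have not evaluated the correction on retrieval benchmarks.

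\appendix

\section{Related Work}\label{app:related}

\subsection{Multiclass prediction with bandit feedback}

The feedback model is due to \citet{kakade}. One line of work treats the logistic loss with second-order or aggregation methods. Newtron \citep{hazan} has regret $O(dI^3\min\{e^{O(B)}\log T,\,BT^{2/3}\})$. \citet{foster18} use a smoothed improper forecast, whose mistakes exceed the comparator's logistic loss by $\tilde O(I\sqrt{dT})$. \citet{agarwal} obtain a similar guarantee faster, at the price of a factor of about $\sqrt B$. In these papers $B$ bounds each row of the comparator. Their bounds can be smaller than ours in low dimension, but they grow with $d$.

A second line gives dimension-free mistake bounds. Gaptron \citep{hoeven} exceeds the comparator's surrogate loss by $O(BI\sqrt T)$ mistakes. \citet{shibukawa} improve this to $O(B\sqrt{IT})$ for the base-two logistic loss. Both pay for the variance with the gap between the surrogate loss and the zero-one loss. That gap is unavailable when the learner is itself charged the cross-entropy. Corollary~\ref{cor:rate} achieves $B\sqrt{\kappa T}<B\sqrt{IT}$ for this larger loss, and it implies a mistake bound of the same size. \citet{mousavi} study policy gradients with correctness rewards under a margin condition, which we do not assume.

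\subsection{Origins of the techniques}

The update in Algorithm~\ref{alg:main} is that of \citet[Appendix~B.2]{pan}, and the telescoping argument is that of \citet{zinkevich}. The closest precedent for the correction is \citet{agarwal}, who build on \citet{jezequel}. With full information, they choose an input-dependent regularizer to control the instantaneous regret for all labels at once. We apply this principle to an importance-weighted estimator, whose variance depends on the corrected distribution itself. Bonuses proportional to inverse probabilities appear in Exp3.P \citep{auer}, and a related cancellation underlies inverse gap weighting as analyzed by \citet{foster20}. \citet{bubeck} combine entropy with a log barrier. \citet{ls} choose the sampling distribution to balance loss against stability.

For the van Trees inequality see \citet{gill}, and for its use in bandit lower bounds see \citet{gz}. An informed player who acts on the difference between a hidden value and its posterior mean, with growing intensity, comes from \citet{kyle}. \citet{jin} also uses an adversary that tracks a posterior, in linear contextual bandits.

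\section{Further Discussion}

\subsection{A closed-form correction}\label{app:closed}

Let $\bm p_t=\bm p(\bq_t,\bT_t)$ and $\lambda_t=\eta\rho\|\bq_t\|^2/2$. In Algorithm~\ref{alg:main}, replace $\bpi_t$ and $\bg_t$ by
\begin{equation}\label{eq:closed}
\pi_{t,i}=\frac{(1-\lambda_t)p_{t,i}+\lambda_t(1-p_{t,i})}{1+(I-2)\lambda_t},
\qquad
\bg_t=\frac{p_{t,i_t}-r_t}{\pi_{t,i_t}}\,\be_{i_t}.
\end{equation}

\begin{proposition}\label{prop:closed}
If $\|\bq_t\|\le1$ for all $t$ and $0<\eta<2$, then in every environment the policy \eqref{eq:closed} satisfies
\[
\E[\Reg(\bU)]\le\frac{\|\bT_1-\bU\|_F^2}{2\eta}+\frac{\eta\kappa T}{2-\eta}\qquad\text{for all }\bU.
\]
\end{proposition}

\subsection{The algorithm for $K$ candidates}\label{app:K}

Let $2\le K\le I-1$, and define
\[
\gamma=\frac{(I-1)(K-1)}{K(I-2)}\in(0,1],\qquad \xi_1=(1-\gamma)^2,\qquad \xi_2=\gamma^2\,\frac{I-1-K}{K-1},
\]
\[
\omega(x)=\frac{\xi_1\rho}{x}+1-\xi_1+\xi_2\Big(1-\frac x\rho\Big),\qquad h(x)=(1-2x)\,\omega(x).
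\]
For a proper subset $S$ of the items, let $\bPi_S$ be the orthogonal projection that keeps the coordinates in $S$ and replaces the others by their average. Write $\bPi_a$ for $\bPi_{\{a\}}$. The coordinates of $\bv_t=\bpi_t-\be_{i_t^*}$ sum to zero, so $\bPi_S\bv_t$ can be computed from the feedback on $S$. The candidates are drawn by the scheme of \citet{midzuno}.

\begin{algorithm}[ht]
\caption{Barrier-Corrected RAG with $K$ candidates}\label{alg:K}
\begin{algorithmic}[1]
\Require $\bT_1\in\R^{I\times d}$, $\eta>0$
\For{$t=1,2,\dots$}
\State Receive $\bq_t$ and set $\tau_t=\eta\|\bq_t\|^2/2$.
\State Find a positive probability vector with $\pi_{t,i}\propto\exp\big(\bq_t^\top\bm\theta_{t,i}+\tau_th(\pi_{t,i})\big)$.
\State Draw $a\sim\bpi_t$. Form $S_t$ by adding $K-1$ other items, uniformly without replacement.
\State Observe the feedback on $S_t$ and set $\bT_{t+1}=\bT_t-\eta\,\bg_t\bq_t^\top$, where
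\[
\bg_t=(1-\gamma)\frac{v_{t,a}}{\pi_{t,a}}\bP\be_a+\gamma\Big(\bPi_a\bv_t+\frac{I-2}{K-1}(\bPi_{S_t}-\bPi_a)\bv_t\Big).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

To carry out Step 3, maximize $\sum_i[\pi_i\bq_t^\top\bm\theta_{t,i}-\pi_i\log\pi_i+\tau_tH(\pi_i)]$ over the simplex, where $H'=h$. The function $H$ is $\xi_1\rho\log x$ plus a polynomial. At a boundary point the objective is therefore either $-\infty$ or has inward derivative $+\infty$. So a maximizer exists and is interior, and its first-order condition is Step 3. Moreover, $\xi_2\le I/K$ and $h'\le\xi_2(3/\rho-2)\le3I/K$ on $(0,1]$. The problem is thus strictly concave whenever $\eta\|\bq_t\|^2\le K/(2I)$. The regret bound does not need this condition.

\section{Proofs}\label{app:proofs}

When discussing a single round, we drop the index $t$ and write $y=i_t^*$.

\subsection{Proof of Lemma~\ref{lem:cancel}}

\begin{proof}
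If item $a$ is drawn, then $\bg=(v_a/\pi_a)\be_a$. Hence $\E_t\bg=\bv$, and
\begin{equation}\label{eq:second}
\E_t\|\bg\|^2=\sum_a\frac{v_a^2}{\pi_a}=(1-\pi_y)+\frac{(1-\pi_y)^2}{\pi_y}=\frac1{\pi_y}-1 .
\end{equation}
Since $\|\bP\bg\|^2=\rho\|\bg\|^2$, the first displayed identity follows. For the second, $\langle\bpi,\bb\rangle=\beta\lambda I$ and $b_y=\beta\lambda/\pi_y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

All our upper bounds use the following identity.

\begin{lemma}\label{lem:round}
Let $\bm w$ be the softmax of $\bT\bq+\bb$ for some $\bb\in\R^I$. Let $\bm u=\bm p(\bq,\bU)$ and $\bv=\bm w-\be_y$. Let $\bg$ be a bounded random vector with mean $\bv$, and put $\bT'=\bT-\eta\bg\bq^\top$. For $\bm\Gamma\in\{\bP,\Id\}$, set $\bD=\bm\Gamma(\bT-\bU)$ and $\bD'=\bm\Gamma(\bT'-\bU)$. Then
\begin{align}
\log\frac{u_y}{w_y}+\KL(\bm w\|\bm u)&=\langle\bv,\bb\rangle+\langle\bv\bq^\top,\bD\rangle_F\label{eq:linear}\\
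&=\langle\bv,\bb\rangle+\frac\eta2\|\bq\|^2\,\E\|\bm\Gamma\bg\|^2+\frac{\|\bD\|_F^2-\E\|\bD'\|_F^2}{2\eta}.\label{eq:round}
\end{align}
\end{lemma}

\begin{proof}
The left side equals $\langle\bv,\log\bm w-\log\bm u\rangle$. The vector $\log\bm w-\log\bm u$ differs from $\bb+(\bT-\bU)\bq$ by a multiple of $\one$. Since $\bv\perp\one$, we have $\bm\Gamma\bv=\bv$, and \eqref{eq:linear} follows. For \eqref{eq:round}, expand $\|\bD'\|_F^2=\|\bD-\eta\bm\Gamma\bg\bq^\top\|_F^2$ and use $\E[\bm\Gamma\bg]=\bv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many sequences of retrievals, so all expectations are finite. Apply Lemma~\ref{lem:round} in round $t$, given the past, with $\bm w=\bpi_t$ and $\bm\Gamma=\bP$. By Lemma~\ref{lem:cancel}, the first two terms of \eqref{eq:round} add up to
\[
\beta\lambda_t\Big(I-\frac1{\pi_{t,i_t^*}}\Big)+\lambda_t\Big(\frac1{\pi_{t,i_t^*}}-1\Big)
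=\lambda_t\Big[\beta(I-1)+(1-\beta)\Big(\frac1{\pi_{t,i_t^*}}-1\Big)\Big].
\]
Take expectations and sum over $t$. The last term of \eqref{eq:round} telescopes, which gives the identity. Dropping the nonpositive terms and using $\|\bP(\bT_1-\bU)\|_F\le\|\bT_1-\bU\|_F$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
The first bound follows by substituting $\eta$ in \eqref{eq:main}. For the second, let
\[
\bm G_t=\bP\bg_t\bq_t^\top,\qquad \bm N_t=\bv_t\bq_t^\top-\bm G_t,\qquad \bD_t=\bP(\bT_t-\bU).
\]
By \eqref{eq:linear}, on every sample path and for every $\bU\in\mathcal B$,
\[
\Reg(\bU)\le\sum_t\langle\bv_t,\bb_t\rangle+\sum_t\langle\bm G_t,\bD_t\rangle_F
+\Big\langle\sum_t\bm N_t,\bD_1\Big\rangle_F+\sum_t\langle\bm N_t,\bP(\bT_t-\bT_1)\rangle_F .
\]
Since $\bD_{t+1}=\bD_t-\eta\bm G_t$, the second term telescopes to at most $B^2/(2\eta)+\frac\eta2\sum_t\|\bm G_t\|_F^2$. The third is at most $B^2/(2\eta)+\frac\eta2\|\sum_t\bm N_t\|_F^2$. The resulting bound does not depend on $\bU$. The $\bm N_t$ are martingale differences, so the last term has mean zero and $\E\|\sum_t\bm N_t\|_F^2\le\sum_t\E\|\bm G_t\|_F^2$. Lemma~\ref{lem:cancel} with $\beta=2$ now gives
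\[
\E\max_{\bU\in\mathcal B}\Reg(\bU)\le\frac{B^2}\eta+\E\sum_t\big(\langle\bv_t,\bb_t\rangle+\eta\|\bm G_t\|_F^2\big)
=\frac{B^2}\eta+2(I-1)\,\E\sum_t\lambda_t .
\]
This is at most $B^2/\eta+\eta\kappa T=2B\sqrt{\kappa T}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variants}}

\begin{proof}
We apply \eqref{eq:round} with $\bm\Gamma=\Id$. After telescoping, it suffices to show that in each round
\begin{equation}\label{eq:goal}
\langle\bv,\bb\rangle+\frac\eta2\|\bq\|^2\,\E_t\|\bg\|^2\le\frac\eta2\|\bq\|^2\kappa_t .
\end{equation}
For a time-varying database we apply \eqref{eq:round} to the rows in $\mathcal I_t$, as the other rows do not move. By \eqref{eq:second}, the left side of \eqref{eq:goal} is $\lambda(|\mathcal I_t|-1/\pi_y)+\lambda(1/\pi_y-1)$ with $\lambda=\eta\|\bq\|^2/2$, as required.

For $K$ candidates, the case $K=1$ is \eqref{eq:main}. Let $K\ge2$, so that $I\ge3$. Write the estimator of Algorithm~\ref{alg:K} as $\bg=(1-\gamma)\bg'+\gamma\bg''$.

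\emph{Moments.} By the proof of Lemma~\ref{lem:cancel}, $\E_t\bg'=\bv$ and $\E_t\|\bg'\|^2=\rho\sum_iv_i^2/\pi_i$. The matrix $\bm Q=\bPi_S-\bPi_a$ is an orthogonal projection of rank $K-1$ that annihilates $\be_a$ and $\one$. Its mean given $a$ is invariant under permutations of the other coordinates. That mean is therefore a multiple of the projection $\Id-\bPi_a$, which has rank $I-2$. Comparing traces,
\[
\E_t[\bm Q\mid a]=\frac{K-1}{I-2}(\Id-\bPi_a).
\]
Also, $\bPi_a\bv=v_a\bP\be_a/\rho$ has squared norm $v_a^2/\rho$. Hence
\[
\E_t[\bg''\mid a]=\bv,\qquad
\E_t\big[\|\bg''-\bv\|^2\mid a\big]=\Big(\frac{I-2}{K-1}-1\Big)\Big(\|\bv\|^2-\frac{v_a^2}\rho\Big).
\]
Thus $\E_t\bg=\bv$. Since $\bg'$ is a function of $a$, the errors $\bg'-\bv$ and $\bg''-\bv$ are uncorrelated, and
\[
\E_t\|\bg\|^2=\|\bv\|^2+\xi_1\Big(\rho\sum_i\frac{v_i^2}{\pi_i}-\|\bv\|^2\Big)+\xi_2\sum_iv_i^2\Big(1-\frac{\pi_i}\rho\Big)=\sum_iv_i^2\,\omega(\pi_i).
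\]

\emph{Cancellation.} We have $v_i^2=\pi_i^2+(1-2\pi_i)\ind\{i=y\}$, so the last sum is $\sum_i\pi_i^2\omega(\pi_i)+h(\pi_y)$. With $b_i=\tau h(\pi_i)$ we have $\langle\bv,\bb\rangle=\tau\sum_i\pi_ih(\pi_i)-\tau h(\pi_y)$. The left side of \eqref{eq:goal} therefore equals $\tau\sum_iF(\pi_i)$, where
\[
F(x)=x(1-x)\omega(x)=\xi_1\rho(1-x)+(1-\xi_1)x(1-x)+\xi_2\,x(1-x)(1-x/\rho).
\]

\emph{Maximization.} The first two terms of $F$ are concave. The cubic $x(1-x)(1-x/\rho)$ minus its tangent at $1/I$ equals $\rho^{-1}(x-1/I)^2(x-2+3/I)$, which is nonpositive on $[0,1]$ because $I\ge3$. So $F$ lies below its tangent at $1/I$, and $\sum_iF(\pi_i)\le IF(1/I)=\rho\,\omega(1/I)$. Put $L=I-1-K$. Then $1-\gamma=L/(K(I-2))$ and $L+(I-1)(K-1)=K(I-2)$, which give
\[
\omega(1/I)=1+\xi_1(I-2)+\xi_2\frac{I-2}{I-1}=1+\frac{L^2+L(I-1)(K-1)}{K^2(I-2)}=\frac{I-1}K .
\]
Hence $\sum_iF(\pi_i)\le\kappa/K$, which proves \eqref{eq:goal}.
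\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a small $\delta\in(0,1/2)$, to be chosen in terms of $\varepsilon$. We first analyze one block of rounds with a repeated query, and then combine independent blocks.

\paragraph{The prior.} For an integer $\ell\ge2$, let $M=\sqrt{2\ell+3}$, and let $f$ be the density proportional to $(1-z^2/M^2)^\ell$ on $[-M,M]$. The integrals $a_\ell=\int_{-1}^1(1-x^2)^\ell dx$ satisfy $a_\ell=\frac{2\ell}{2\ell+1}a_{\ell-1}$. Hence $f$ has mean zero, variance $M^2(1-a_{\ell+1}/a_\ell)=1$, and Fisher information
\[
J=\int\frac{(f')^2}{f}=\frac{4\ell^2(a_{\ell-2}-a_{\ell-1})}{M^2a_\ell}=\frac{2\ell^2+\ell}{2\ell^2+\ell-3}.
\]
Choose $\ell$ so that $J\le1/(1-\delta)$. Then $M$ depends only on $\delta$.

\paragraph{One block.} Draw $\bZ\in\R^I$ with independent coordinates of density $f$. Condition on the policy's random seed and on everything before the block, so that the policy is deterministic. A candidate set partitions the items into $K+1$ cells, namely $K$ singletons and their complement. The feedback in round $s=1,\dots,n$ of the block is the cell $A_s$ that contains the correct item. Let $\mathcal H_s=(A_1,\dots,A_{s-1})$. The environment draws the correct item from
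\begin{equation}\label{eq:mu}
\bm\mu_s=\frac1I\big(\one+\alpha_s\bP(\bZ-\bm c_s)\big),
\end{equation}
where $\alpha_s\in[0,\delta/(4M)]$ is a constant and $\bm c_s\in[-M,M]^I$ is a function of $\mathcal H_s$. Since $\|\bP(\bZ-\bm c_s)\|_\infty\le4M$, this is a probability vector with entries at least $(1-\delta)/I$.

On the histories consistent with the policy, the joint density of $(\bZ,\mathcal H_s)$ is
\begin{equation}\label{eq:joint}
\Phi(\bm z,\mathcal H_s)=\prod_if(z_i)\prod_{u<s}\mu_u(A_u),
\end{equation}
where $\mu_u(A)=\sum_{i\in A}\mu_{u,i}$ is evaluated at $\bZ=\bm z$. Define
\[
\hat{\bZ}_s=\E[\bZ\mid\mathcal H_s],\qquad V_s=\E\|\bP(\bZ-\hat{\bZ}_s)\|^2 .
\]
By \eqref{eq:joint}, $\hat{\bZ}_s$ can be computed from $\mathcal H_s$ and $\bm c_1,\dots,\bm c_{s-1}$ without knowing the policy or its seed. In particular, the environment may choose $\bm c_s=\hat{\bZ}_s$ recursively. The next lemma is the van Trees inequality for this experiment.

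\begin{lemma}\label{lem:vt}
For every policy and every $s\le n$,
\[
V_s\ge\frac{(1-\delta)(I-1)}{1+\frac{K}{I(I-1)}\sum_{u<s}\alpha_u^2}.
\]
\end{lemma}

\begin{proof}
Let $\bm\Psi=\nabla_{\bm z}\log\Phi(\bZ,\mathcal H_s)$. For each history, $\Phi$ is a polynomial in $\bm z$ that vanishes on the boundary of the cube, and the map $\bm z\mapsto\bP(\bm z-\hat{\bZ}_s)$ has divergence $I-1$. Integrating by parts and summing over histories gives $\E\langle\bP(\bZ-\hat{\bZ}_s),\bm\Psi\rangle=-(I-1)$. Since $\bP$ is an orthogonal projection, the Cauchy--Schwarz inequality yields
\[
(I-1)^2\le V_s\,\E\|\bP\bm\Psi\|^2 .
\]
Write $\bm\Psi=\bm\Psi_0+\sum_{u=1}^{s-1}\bm\Psi_u$, where
\[
\bm\Psi_0=\big(f'(Z_i)/f(Z_i)\big)_i,\qquad \bm\Psi_u=\frac{\alpha_u\bP\one_{A_u}}{I\mu_u(A_u)},
\]
and $\one_A$ is the indicator vector of $A$. The coordinates of $\bm\Psi_0$ are independent with mean zero and variance $J$, so $\E\|\bP\bm\Psi_0\|^2=(I-1)J$. Given $\bZ$ and $\mathcal H_u$, the vector $\bm\Psi_u$ has mean $\alpha_u\bP\one/I=\bm0$, so the summands are uncorrelated. Its conditional second moment is a sum over the $K+1$ cells:
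\[
\sum_A\frac{\alpha_u^2\,|A|\,(1-|A|/I)}{I^2\mu_u(A)}\le\frac{\alpha_u^2}{(1-\delta)I}\sum_A\Big(1-\frac{|A|}I\Big)=\frac{K\alpha_u^2}{(1-\delta)I}.
\]
Therefore $\E\|\bP\bm\Psi\|^2\le\big(I-1+\frac KI\sum_{u<s}\alpha_u^2\big)/(1-\delta)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $m=\lceil\max\{8M^2/\delta^3,D/\delta\}\rceil$ in part (i), and $m=\lceil D\rceil$ in part (ii). Set
\[
n=\lfloor T/m\rfloor,\qquad\sigma=\frac{B}{\sqrt{(1+\delta)m(I-1)}}.
\]
In both parts $D\le m\le C_0\max\{1,D\}$, where $C_0$ depends only on $\delta$. The hypotheses give
\[
KT\ge CI^2,\qquad \frac{KT}D\ge\sqrt C\,I(I-1),\qquad \sigma^2\le\frac{B^2}{D(I-1)}=B\sqrt{\frac I{KT}}\le\frac1{\sqrt C}.
\]
Thus $KT/(mI^2)$, and hence also $T/m$, is as large as we wish when $C$ is large. We can therefore choose $C$, depending only on $\delta$, so that
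\begin{equation}\label{eq:params}
\frac{8M^2}{\delta^3}\le m\le d,\qquad mn\ge(1-\delta)T,\qquad Kn\ge\frac{16M^2I^2}{\delta^4},\qquad 6M\sigma\le\delta,
\end{equation}
and so that $D\ge(1-\delta)m$ in part (ii).

Block $j\le m$ has $n$ rounds. It uses the $j$-th basis vector of $\R^d$ as its query, and an independent copy $\bZ^j$ of $\bZ$. The remaining rounds have zero queries and uniform correct items, so their expected contribution to the regret is nonnegative.

\emph{The comparator.} The variables $X_j=\|\bP\bZ^j\|^2/(I-1)$ are independent, lie in $[0,2M^2]$, and have mean one. Each has variance at most $2M^2$. Let
\[
\chi_j=\ind\Big\{\sum_{j'<j}X_{j'}+2M^2\le(1+\delta)m\Big\}.
\]
Let column $j\le m$ of $\bU$ be $\sigma\chi_j\bP\bZ^j$, and let the other columns be zero. By construction $\sum_j\chi_jX_j\le(1+\delta)m$, so $\|\bU\|_F\le B$ always. If $\chi_j=0$, then $\sum_{j'\le m}X_{j'}>m+\delta m/2$. Chebyshev's inequality and \eqref{eq:params} give $\Pr(\chi_j=0)\le8M^2/(\delta^2m)\le\delta$. The value of $\chi_j$ is fixed before block $j$ begins.

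Call $\log I$ minus the loss of a round the \emph{saving} in that round. Regret is the comparator's total saving minus the policy's. If $\bm x\perp\one$ and $\|\bm x\|_\infty\le\delta$, then $e^{x_i}\le1+x_i+e^\delta x_i^2/2$. So the scores $\bm x$ save
\[
x_y-\log\Big(\frac1I\sum_ie^{x_i}\Big)\ge x_y-\frac{e^\delta\|\bm x\|^2}{2I}
\]
when item $y$ is correct. This applies to the columns of $\bU$ by \eqref{eq:params}. Suppose that $G\ge0$ is a constant with $\E\langle\bP\bZ,\bm\mu_s\rangle\ge G$ in every round of a block, whatever the seed and the earlier blocks. Then the comparator's expected saving over all blocks is at least
\begin{equation}\label{eq:saving}
(1-\delta)\,mn\sigma G-\frac{e^\delta}2\Lambda,\qquad\text{where }\Lambda=mn\sigma^2\frac{I-1}I=\frac{nD}{(1+\delta)T}\,R .
\end{equation}
The last equality uses $DR=B^2T/I$.

\emph{Part (i).} Let $N=n/(1-\delta)$, and choose
\[
\bm c_s=\hat{\bZ}_s,\qquad\alpha_s=\frac{\sqrt{I(I-1)N/K}}{N-s+1}.
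\]
Since $N-s+1\ge\delta N$, we have $\alpha_s\le I/(\delta\sqrt{Kn})\le\delta/(4M)$, as required. By \eqref{eq:mu}, $\E[\bm\mu_s\mid\mathcal H_s]$ is uniform. The policy's expected saving is therefore at most zero. Next,
\[
1+\frac K{I(I-1)}\sum_{u<s}\alpha_u^2\le1+N\sum_{u<s}\Big(\frac1{N-u}-\frac1{N-u+1}\Big)=\frac N{N-s+1}.
\]
The orthogonality of conditional expectation and Lemma~\ref{lem:vt} give
\[
\E\langle\bP\bZ,\bm\mu_s\rangle=\frac{\alpha_s}IV_s\ge\frac{(1-\delta)^{3/2}(I-1)^{3/2}}{\sqrt{IKn}}=:G .
\]
Since $mn\ge(1-\delta)T$, we have $mn\sigma G\ge(1-\delta)^2R/\sqrt{1+\delta}$. Also $\Lambda\le RD/m\le\delta R$ and $e^\delta<2$. By \eqref{eq:saving}, the expected regret is at least
\[
\Big(\frac{(1-\delta)^3}{\sqrt{1+\delta}}-\delta\Big)R,
\]
which exceeds $(1-\varepsilon)R$ for small $\delta$. This expectation averages over the $\bZ^j$ and over independent uniform variables used to draw the correct items. Some realization of these variables does at least as well. Fixing it gives a deterministic environment and a fixed $\bU\in\mathcal B$.

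\emph{Part (ii).} Choose $\bm c_s=\bm0$ and $\alpha_s=\alpha=3\sigma/2$, which \eqref{eq:params} permits. The correct items now do not depend on the policy. We may take $G=\alpha(I-1)/I$, so the comparator's expected saving is at least $\big(\frac32(1-\delta)-\frac12e^\delta\big)\Lambda$.

Given $\mathcal H_s$, the correct item has distribution $(\one+\bm w)/I$, where $\bm w=\alpha\bP\hat{\bZ}_s$ and $\|\bm w\|_\infty\le\delta$. The policy's conditional expected loss is at least the entropy of this distribution. Its conditional expected saving is thus at most
\[
\frac1I\sum_i\big[(1+w_i)\log(1+w_i)-w_i\big]\le\frac{\|\bm w\|^2}{2(1-\delta)I},
\]
by Taylor's theorem. Moreover, $\E\|\bm w\|^2=\alpha^2(I-1-V_s)$. From $n\le T/m$ and $D\le m$ we get $Kn\alpha^2/(I(I-1))\le9/4$. Lemma~\ref{lem:vt} then gives
\[
\frac1n\sum_{s=1}^nV_s\ge(1-\delta)(I-1)\int_0^1\frac{dx}{1+9x/4}=(1-\delta)(I-1)\,\frac49\log\frac{13}4 .
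\]
So the policy's expected saving over all blocks is at most $\big(\frac9{8(1-\delta)}-\frac12\log\frac{13}4\big)\Lambda$. The expected regret is at least
\[
\Big(\frac32(1-\delta)-\frac{e^\delta}2-\frac9{8(1-\delta)}+\frac12\log\frac{13}4\Big)\Lambda,
\qquad\text{and}\qquad\Lambda\ge\frac{(1-\delta)^2}{1+\delta}R .
\]
As $\delta\to0$, the bracket tends to $\frac12\log\frac{13}4-\frac18>0.464$. For small $\delta$ the expected regret therefore exceeds $0.46R$. Fixing a realization of the $\bZ^j$ and of the correct items gives the required sequence and comparator.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orag}}

\begin{proof}
Let $w_t=\theta_{t,1}-\theta_{t,2}$, so that item 1 has probability $p_t=1/(1+e^{-w_t})$. By \eqref{eq:orag},
\[
w_{t+1}-w_t=\eta(1-2p_t)+\frac{\eta\,\ind\{i_t=i_t^*=1\}}{p_t}-\frac{\eta\,\ind\{i_t=i_t^*=2\}}{1-p_t}.
\]
Put $\eta_0=10^4(\log T)/T$.

Suppose first that $\eta<\eta_0$. Take $\bT_1=\bm0$, and let item 1 be correct in every round except the last. The minimizer $\bT^*=(\log(T-1),0)^\top$ has total loss at most $\log T+1$. While $|w_t|\le1$, a step changes $w_t$ by at most $(2+e)\eta\le5\eta_0$. So in each of the first $\lfloor1/(5\eta_0)\rfloor$ rounds ORAG loses at least $\log(1+e^{-1})$. Its regret is $\Omega(T/\log T)$.

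Now suppose that $\eta\ge\eta_0$. Take $\bT_1=(0,\log T)^\top$ and $k=\lceil1/\eta\rceil$. Let item 1 be correct in the first $k$ rounds and item 2 afterwards. For large $T$ we have $k\le T/2$, so the minimizer $\bT^*=(0,\log((T-k)/k))^\top$ is within distance $\log T$ of $\bT_1$. Its loss is at most that of $\bT_1$, which is at most $k\log(1+T)+1\le T/5000$.

Up to the first success, and for $t\le k$, we have $|w_t+\log T|\le\eta(k-1)\le1$. Hence $1/(4T)\le p_t\le3/T$. A success therefore occurs in the first $k$ rounds with probability at least $1-e^{-k/(4T)}\ge k/(8T)\ge1/(8\eta T)$. On this event, for large $T$,
\[
w_{k+1}\ge-\log T-(1+\eta)+\eta T/3\ge\eta T/4 .
\]
In the next $\lfloor T/8\rfloor$ rounds, $w_t\ge\eta T/8$ as long as item 2 has not been drawn in those rounds. With conditional probability at least $1-Te^{-\eta T/8}\ge1/2$ it is never drawn, and each of these rounds then costs at least $\eta T/8$. The expected loss of ORAG is thus at least
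\[
\frac1{8\eta T}\cdot\frac12\cdot\lfloor T/8\rfloor\cdot\frac{\eta T}8=\frac{\lfloor T/8\rfloor}{128}.
\]
Subtracting $T/5000$ leaves $\Omega(T)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}

\begin{proof}
Here $\lambda\le\eta/2<1$. The estimator in \eqref{eq:closed} has mean $\bm p-\be_y$, and
\[
\E_t\|\bP\bg\|^2=\rho\Big(\sum_i\frac{p_i^2}{\pi_i}+\frac{1-2p_y}{\pi_y}\Big).
\]
Apply Lemma~\ref{lem:round} with $\bm w=\bm p$, $\bb=\bm0$ and $\bm\Gamma=\bP$, and add $\log(p_y/\pi_y)$ to both sides. Let $W=1+(I-2)\lambda$. Apart from the telescoping term, the regret of the round is at most
\[
\log\frac{p_y}{\pi_y}+\lambda\frac{1-2p_y}{\pi_y}+\lambda\sum_i\frac{p_i^2}{\pi_i}
\le W-1+\frac{\lambda W}{1-\lambda}=\frac{(I-1)\lambda}{1-\lambda}\le\frac{\eta\kappa}{2-\eta}.
\]
The first inequality uses $\log x\le x-1$, the identity $p_y+\lambda(1-2p_y)=W\pi_y$, and the bound $\pi_i\ge(1-\lambda)p_i/W$. Taking expectations and summing over $t$ completes the proof.
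\end{proof}

\end{document}
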